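# Deterministic online rounding with (1+ε)k servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that fractional placements of $k$ servers can be rounded online and deterministically in every finite metric space, provided that $\lfloor(1+\varepsilon)k\rfloor$ servers may be used. Apart from a start-up term, the loss in movement and in the connection cost of every point is polynomial in $\log k$ and $1/\varepsilon$. It does not depend on the metric. Hence, in any metric space, a randomized $k$-server algorithm can be made deterministic with these extra servers and this loss. Combined with the $O(\log^2 k)$ randomized bound of a recent preprint, this gives, for fixed $\varepsilon$, a deterministic polylogarithmic competitive ratio against an adversary with $k$ servers. The best earlier ratio known to us is linear in $k$, even on the line. No bound on running time is claimed.

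*Keywords:* Linear programming; Dependent rounding; Derandomization; $k$-server problem

## 1. Introduction

Randomized rounding, which goes back to Raghavan and Thompson [18], is now a standard way to design online algorithms. When $k$ servers or facilities move in a metric space, it takes the following form:

- Maintain a fractional placement $x_t$ of total mass $k$ as the input arrives.
- Follow $x_t$ with a random integral placement, correlating the choices so that servers remain well spread and seldom move.

Bertsimas, Teo and Vohra [5] showed how much a single shared random number can achieve. In particular, it rounds the $k$-median relaxation on a cycle without loss for any client. The same scheme also preserves movement cost, and so rounds fractional $k$-server algorithms on the line and the circle (Türkoglu [20]; see also Dehghani et al. [10]). Bansal et al. [2] round with constant loss on hierarchically separated trees, which gives a loss of $O(\log n)$ on $n$ points by [11].

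Derandomization is left aside in [5]. For one instance on a cycle it is easy, since one may try every essentially different value of the random number. Online, the best value depends on the future, and derandomization at small loss is impossible. Every deterministic $k$-server algorithm on more than $k$ points has competitive ratio at least $k$ [16], whereas randomized algorithms can be exponentially better [7,12,17].

The classical remedy is to give the deterministic algorithm more servers than its adversary. This is called the $(h,k)$-server problem, or the $k$-server problem against weak adversaries. With $(1+\varepsilon)k$ servers against $k$, the ratio drops to a constant on uniform metrics (Sleator and Tarjan [19]), weighted stars (Young [21]) and trees of bounded depth (Bansal et al. [3]). In general metrics, Koutsoupias [14] proved an $O(k)$ upper bound, and Bienkowski et al. [6] proved an $\Omega(\log\log k)$ lower bound. To our knowledge, no deterministic $o(k)$ bound was known, even on the line and with arbitrarily many extra servers.

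The purpose of this paper is to show that a small fraction of extra servers can replace the random numbers. In Section 2 we round any sequence of fractional placements in a finite metric space, online and deterministically, using $\lfloor(1+\varepsilon)k\rfloor$ servers. The loss is polynomial in $\log k$ and $1/\varepsilon$, apart from a start-up term. In Section 3 we apply this to the $k$-server problem and to online $k$-median. For fixed $\varepsilon$, the published bounds of Bubeck et al. [7] give a deterministic ratio of $(\log k)^{O(1)}\log n$ against weak adversaries on $n$ points. The preprint [17] gives $(\log k)^{O(1)}$ in every metric space.

The closest rounding result we know is that of Buchbinder, Levin and Yang [8] for dynamic $k$-median. It also uses extra centers, but it counts changes of centers instead of distance moved, and its loss depends on the aspect ratio. We borrow several ideas:

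- overlapping covers built from separated classes [1,15];
- ball growing with a seed volume [13];
- representing a point several times in a tree [4];
- charging a distance scale only where mass grows [11];
- discretizing subtree masses with some slack [7,9].

The new work lies in maintaining the covers under adversarial motion, at a total cost independent of the number of scales.

We do not discuss running time or optimize the exponent of the loss, which is large. Throughout, $Z_{\rm LP}$ and $Z_H$ denote the movement of the fractional and the rounded solution up to an arbitrary period. Balls are closed, logarithms are binary, and several servers may share a point.

## 2. Deterministic rounding and moving covers

Let $(V,d)$ be a finite metric space and $k$ a positive integer. A *fractional placement* is a vector $x\in\mathbb R_+^V$ of total mass $k$. Movement is measured by the transportation distance $W$. As in the $k$-median relaxation, the connection cost of a point $v$ is

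$$
c(x,v)=\min\Big\{\sum_u d(u,v)z_u:\ \sum_u z_u=1,\ \ 0\le z\le x\Big\}.
$$

We are given $x_0$ and an initial server placement $S_0$. Let $D$ be the diameter of $S_0\cup\operatorname{supp}x_0$. In period $t\ge1$ we see $x_t$ and must choose $S_t$. Thus $Z_{\rm LP}=\sum_tW(x_{t-1},x_t)$ and $Z_H=\sum_tW(S_{t-1},S_t)$.

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Let $0<\varepsilon\le1$ and $C=(2\log(2k)/\varepsilon)^\gamma$. On every finite metric space, a deterministic online algorithm with $\lfloor(1+\varepsilon)k\rfloor$ servers achieves*

$$
d(v,S_t)\le C\,c(x_t,v)\quad\text{for all }v\in V,\ t\ge1,
\qquad\text{and}\qquad
Z_H\le C\,(Z_{\rm LP}+kD).
$$

The proof occupies this section. At each distance scale we cover the fractional mass by sets that overlap little and change seldom. These sets form a tree, along which we distribute the servers.

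### 2.1. Tokens

Scale $d$ so that distinct points are at distance at least 1. Put $\zeta=\varepsilon/10$ and fix $o\in\operatorname{supp}x_0$. Choose an integer $N$ so large that every fractional placement is within $\zeta/2$ of one whose entries are multiples of $1/N$.

We maintain such a vector $y$, initially concentrated at $o$. Whenever $W(y,x_t)>\zeta$, we move $y$ to within $\zeta/2$ of $x_t$. A move costs at most three times the resulting decrease of $W(y,x_t)$. Hence $y$ moves at most $3(Z_{\rm LP}+kD)$ in total.

Represent $y$ by $kN$ *tokens*, each of mass $w=1/((1-2\zeta)N)$. The total mass is $\kappa=k/(1-2\zeta)$. We write $m(\cdot)$ for token mass. By Markov's inequality, the ball $B(v,c(x_t,v)/\zeta)$ has $x_t$-mass at least $1-\zeta$, and hence $y$-mass at least $1-2\zeta$. Therefore, at the end of period $t$,

$$
m\big(B(v,c(x_t,v)/\zeta)\big)\ge1. \tag{1}
$$

Let $L$ be the total distance travelled by the tokens, weighted by mass. Then $L\le4(Z_{\rm LP}+kD)$, and $L$ is either zero or at least $w$.

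Put $M_\ell=1.1^\ell/4$, and let $H$ be the largest integer with $M_H\le\kappa$. Then $14\le H=O(\log 2k)$ and $4\kappa<2^H$. Set

$$
K=\lceil1000H^4/\zeta\rceil,\qquad
\eta=\frac{\zeta}{2H},\qquad
\alpha=\frac{\eta}{4H},\qquad
\beta=\frac{\alpha}{8H}.
$$

We write $A\lesssim B$ for $A\le K^{O(1)}B$, with an absolute exponent.

The distance scales are $r_j=K^{30j}r_0$, where $r_0=w/(\kappa K^{30})$. We build covers at scales $j=0,\dots,J$, where $r_J\ge2\operatorname{diam}V$. Embed $V$ isometrically in $\ell_\infty^V$ and move the tokens along straight segments, in *steps* of length at most $K^{-29}r_0$. The servers themselves will stay in $V$.

If $L=0$, no step takes place. So in estimating the cost of steps we may assume that $\kappa r_0\le w\le L$.

### 2.2. Radii

Let $R_\ell(i)$ be the least radius of a ball about token $i$ that has mass at least $M_\ell$. For $0\le\ell<H$ we keep an estimate $s_\ell(i)$, initially $r_0$, and update it after every step:

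- While $R_\ell(i)>Ks_\ell(i)$, multiply $s_\ell(i)$ by $K$.
- While $s_\ell(i)>r_0$ and $R_{\ell+1}(i)\le s_\ell(i)/K$, divide $s_\ell(i)$ by $K$.

Neither operation triggers the other. After each step,

$$
R_\ell(i)\le Ks_\ell(i),\qquad\text{and}\qquad s_\ell(i)=r_0\ \text{ or }\ R_{\ell+1}(i)>s_\ell(i)/K. \tag{2}
$$

One moving token can affect the radii of many others. Nevertheless, the estimates change little in total.

**Lemma 1.** *The total variations of the estimates satisfy $\sum_{i,\ell}w\operatorname{Var}(s_\ell(i))\lesssim L$.*

**Proof.** Fix $\ell$ and put $M=M_\ell$. Since the estimates start at their minimum, it suffices to bound the increases.

Call a maximal run of multiplications of some $s_\ell(i)$ an *event*. Write its final value as $K\rho$. Let $b$ be the time of its last multiplication, and let $a$ be the time of the preceding division, or $0$ if there is none. Events of the same token occupy disjoint sets of steps. We must show that $\sum w\rho\lesssim L$.

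Let $z$ be the position of $i$ at time $a$. Events during which $i$ leaves $B(z,\rho)$ contribute at most $L$, so discard them. For every other event,

$$
m(B(z,\rho))\ge1.1M\ \text{ at time }a,\qquad
m(B(z,(K-1)\rho))<M\ \text{ at time }b.
$$

Let $P(q)$ be the largest mass of $B(z,(2q+1)\rho)$ during $[a,b]$. Since $P(0)\ge1/4$ and $\kappa<2^H/4$, some $q<H$ has $P(q+1)\le2P(q)$. Fix such a $q$ and put $P=P(q)$.

Mass at least $P-M\ge P/11$ travels from $B(z,(2q+1)\rho)$ to the outside of $B(z,(2q+2)\rho)$. So the token steps during the event that start in the latter ball have weighted length at least $P\rho/11$. The event charges each of these steps at rate $11w/P$, and thereby collects at least $w\rho$.

Now fix a token step, starting at a point $p$. The events that charge it belong to distinct tokens. Consider one of them, with parameters $z,\rho,q,P$. We bound the mass of the tokens whose charging events have radius $\rho'\le\rho$.

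- Tokens with $\rho'\le\rho/(2H+1)$ are within $\rho$ of $p$ when the step starts. They lie in $B(z,(2q+3)\rho)$, so their mass is at most $2P$.
- Among the remaining events, take one that ends first, with center $z^*$ and radius $\rho^*$. When it ends, all the remaining tokens are within $(4H+1)\rho\le(K-1)\rho^*$ of $z^*$. So their mass is less than $M\le P$.

Thus the $n$th charging event in order of radius has $P\ge\max(1/4,nw/3)$. The total rate on the step is at most

$$
11\int_0^\kappa\frac{du}{\max(1/4,u/3)}=O(H).\qquad\square
$$

### 2.3. Blocks

Fix a scale $j$, and write $r=r_j$ and $\iota=K^{-29}r$. The *profile* of a token records, for each $\ell$, the value of $s_\ell$ if it lies in $(r_{j-1},r_{j+1}]$. Otherwise it records only whether $s_\ell$ is below or above this interval.

A token is *active* if some $s_\ell$ lies in the interval. It is *idle* if $s_1>K^2r$. It is a *core token* if it is neither active nor idle. At any time, a token is active at no more than $2H$ scales.

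A token is *refreshed* when its profile changes, or when it is active and has travelled distance $r$ since its last refresh. Let $F_j$ be the total mass refreshed at scale $j$, counted with multiplicity, with $\kappa$ added when $j=0$. A change of an estimate between $s$ and $Ks$ affects only scales with $r_j<K^{31}s$. Refreshes due to travel contribute at most $2HL$ to $\sum_jr_jF_j$. So Lemma 1 gives

$$
\sum_jr_jF_j\lesssim L. \tag{3}
$$

Two facts follow from (2).

**(F1)** A token that is not idle has mass more than $1/4$ within distance $K^3r$. A token with mass at least $M_2$ within distance $r$ is not idle.

**(F2)** About a core token, the *inner ball* of radius $\iota$ has some mass $\mu\ge M_1$, and the *outer ball* of radius $K^{29}r$ has mass at most $1.21\mu$.

For (F2), take the largest $\ell$ with $s_\ell\le r_{j-1}$. Then $\ell\ge1$, the inner ball has mass at least $M_\ell$, and the outer ball has mass less than $M_{\ell+2}$. When $\ell=H-1$, the last claim holds because $\kappa<M_{H+1}$.

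Two core tokens are either within $2\iota$ or farther apart than $K^{28}r$. Otherwise their inner balls would be disjoint, and both would lie in the outer ball of the token with the lighter inner ball. Core tokens therefore fall into widely separated classes, called *cores*.

A *block* is a core, or a single active token that is not idle. A single-token block ends when its token is refreshed. A core persists through a step if one of its tokens is not refreshed in that step. The separation of cores makes this identification unambiguous.

The distance between two blocks is the least distance between their tokens. It changes by at most $6\iota$ in a step. A core may travel arbitrarily far without a refresh, but the next lemma controls its position relative to other blocks.

**Lemma 2.** *Let $r\le u\le K^{20}r$. If two blocks are within distance $u$ at some time, then they are within distance $K^3u$ whenever both exist.*

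**Proof.** A single-token block travels less than $r$, and two distinct cores are never within distance $u$. It remains to consider a single-token block $i$ and a core.

We first make an observation. Suppose that at some time the ball of radius $\rho$ about $i$ has mass at least $\mu\ge M_1$, where $r\le\rho\le K^{25}r$. Take the largest $\ell$ with $M_{\ell+1}\le\mu$. By (2), $s_\ell(i)\le K\rho$. The profile of $i$ is constant, so this inequality holds throughout the life of the block. Hence the ball of radius $K^2\rho$ about $i$ always has mass at least $M_\ell\ge\mu/1.21$.

If the lemma fails, the distance is at most $u$ at some time $a$ and lies in $(K^3u,2K^3u]$ at some time $b$. Let $\mu_a$ and $\mu_b$ be the masses of the inner balls of a nearest token of the core at these times.

At time $a$, the ball of radius $2u$ about $i$ has mass at least $\mu_a$. At time $b$, the ball of radius $2K^2u$ about $i$ lies in the outer ball and misses the inner ball. Thus $\mu_a/1.21\le0.21\mu_b$.

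At time $b$, the ball of radius $3K^3u$ about $i$ has mass at least $\mu_b$. At time $a$, the ball of radius $3K^5u$ about $i$ lies in the outer ball. Thus $\mu_b/1.21\le1.21\mu_a$.

Together these give $1\le0.21\cdot1.21^3$, a contradiction. $\square$

### 2.4. Covers

We remain at scale $r=r_j$. Two blocks are *near-linked* if their distance is at most $K^3r$ when they first coexist. They are *far-linked* if it is then at most $K^{10}r$. Each block is linked to itself in both senses. By Lemma 2, at all times,

$$
\begin{aligned}
\text{distance}\le r&\ \Rightarrow\ \text{near-linked}\ \Rightarrow\ \text{distance}\le K^6r,\\
\text{distance}\le K^7r&\ \Rightarrow\ \text{far-linked}\ \Rightarrow\ \text{distance}\le K^{13}r.
\end{aligned}
$$

Each block has a *rank* in $\{1,\dots,H+1\}$. For each $q\le H$, the blocks of rank $q$ are partitioned into named *clusters*. Initially all blocks form one cluster of rank 1. A new block receives rank $H+1$. A core of rank 1 is called an *anchor*.

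The *bag* of a cluster consists of the tokens of its blocks and of all blocks of larger rank that are far-linked to one of them. A bag is identified over time by the name of its cluster. The *home* of a token is the bag of the cluster of least rank that has a block near-linked to the token's block, if there is such a cluster.

For a set $U$ of blocks, let $\Gamma(U)$ be the set of blocks within $K^{18}r$ of $U$. Let $m_q(U)$ be the mass of the blocks of $U$ that have rank at least $q$ and are not anchors. After each step we remove the blocks that ended, add the new ones, and restore the condition

$$
m_{q+1}(U)\le\alpha\,m_q(\Gamma(U))\qquad\text{for all }U\text{ and all }q\le H. \tag{4}
$$

While some pair $U,q$ violates (4), we perform a *repair*. Put $\Lambda=m_q(\Gamma(U))>0$ and $g=K^{17}r$, and declare all blocks of rank at least $q$ *available*. During the repair, $m_q$ and the word anchor refer to the ranks at its start. As long as an available block of $U$ has rank larger than $q$, do the following:

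- Let $v$ be the position of one of its tokens. Let $f(n)$ be $\Lambda/(4\kappa)$ plus the $m_q$-mass of the available blocks within distance $ng$ of $v$.
- Choose $0\le n<K$ such that $f(n+1)\le(1+\beta)f(n)$ and no anchor has its distance from $v$ in $(ng,(n+1)g]$. The available blocks in this range form the *shell*.
- Form a new cluster of rank $q$ from the available blocks within $ng$ of $v$. Give rank $H+1$ to the shell blocks of rank $q$. The cluster and the shell cease to be available.

A suitable $n$ exists. Indeed, $f(K)\le(4\kappa+1)f(0)<(1+\beta)^{K-2}f(0)$, and at most one core lies within $Kg$ of $v$.

A new cluster gets a fresh name, with one exception. If it contains an anchor, it takes the name of that anchor's old cluster, and the rest of the old cluster gets a fresh name. So an anchor never changes its rank or the name of its bag.

Write $a(X)$ for the mass of the active tokens of $X$, and $X^+$ for the set of tokens within $K^{19}r$ of $X$.

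**Lemma 3.** *The repairs terminate, and after every step the following hold.*

*(a) Every bag has diameter at most $K^{22}r$. A token lies in at most $H$ bags, and it lies in its home if it has one.*

*(b) If a set $X$ of tokens has mass at least $1/2$ and diameter at most $r$, then every token of $X$ has a home, and this home contains $X$.*

*(c) Let $\nu(i)$ be the number of bags containing token $i$. For every union $U$ of bags,*
$$\sum_{i\in U}w\,(\nu(i)-1)\le\tfrac{\eta}{2}\,a(U^+).$$

*(d) Every core $X$ lies in exactly one bag or has $m(X)\le2\alpha\,a(X^+)$.*

*(e) The total mass that has entered a bag, left a bag or changed its home, counted with multiplicity, is $\lesssim F_j$.*

**Proof.** *Termination.* Let $\Pi$ be the sum over blocks of mass times (rank $-1$). It starts at zero, and a refresh increases it by at most $Hw$.

The centers $v$ of one repair are more than $g$ apart, so by (F1) there are at most $4\kappa$ of them. The values $f(n)$ at the chosen radii therefore sum to at most $2\Lambda$, and the shells have total mass at most $2\beta\Lambda$. Every block of $U$ of rank larger than $q$ either falls in a shell or has its rank reduced. So the repair decreases $\Pi$ by at least

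$$
\alpha\Lambda-2(H+1)\beta\Lambda\ \ge\ \alpha\Lambda/2 .
$$

Since $\Pi$ is a nonnegative multiple of $w$, the repairs terminate. Summing over all repairs gives

$$
\sum\Lambda\le2HF_j/\alpha. \tag{5}
$$

*Part (a).* When a cluster is formed, its blocks are pairwise within $2K^{18}r$. By Lemma 2 they remain within $2K^{21}r$, which gives the diameter bound. In particular, a cluster contains at most one core.

At the end of its repair, a new cluster is more than $g-2\iota>3K^{16}r$ from every other block of its rank. By Lemma 2, distinct clusters of equal rank are always more than $3K^{13}r$ apart. Hence homes are well defined, and a token lies in at most one bag of each rank. A token of rank 1 lies in exactly one bag.

If a block has a home of rank $q$, then its own rank is at least $q$. So it belongs to that cluster, or it has larger rank and is far-linked to the cluster. In both cases it lies in its home.

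*Part (b).* By (F1), no token of $X$ is idle. The blocks meeting $X$ are pairwise near-linked. Applying (4) to the set of all blocks shows that rank $H+1$ has mass at most $\alpha^H\kappa<1/4$. So some block meeting $X$ belongs to a cluster, and every token of $X$ has a home.

Suppose one of these homes has rank $q$. By minimality, all blocks meeting $X$ have rank at least $q$. They are all within $K^7r$ of a block of its cluster. Those of rank $q$ belong to the cluster by separation, and the others are far-linked to it.

*Parts (c) and (d).* An anchor lies in exactly one bag. For any other core $X$, condition (4) gives $m(X)\le\alpha\,(m(X)+a(\Gamma(X)))$. Hence $m(X)\le2\alpha\,a(\Gamma(X))$, which proves (d).

The sets $\Gamma(X)$ of distinct cores are disjoint, so $m_1(\Gamma(U))\le2a(U^+)$. The sum in (c) is therefore at most
$$Hm_2(U)\le2H\alpha\,a(U^+)=\tfrac\eta2\,a(U^+).$$

*Part (e).* A refreshed token enters at most $H$ bags. In a repair, count every token in the bag of a new cluster as entering it, except for the tokens of anchors. Count also the entries of blocks whose rank is raised. All these tokens contribute to $\Lambda$, so these entries have mass at most $H\Lambda$.

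Renaming the rest of an old cluster at most doubles the count. This is because the renamed cluster has no anchor and never gains one.

Every exit corresponds to an earlier entry or to an initial membership. For $j\ge1$, all tokens start in an anchor, and keep their bag and home until they are refreshed. For $j=0$, the initial mass is included in $F_0$. By (5), entries and exits have total mass $\lesssim F_j$.

Finally, links are fixed and existing clusters only lose blocks. So a change of home raises the rank of the home, unless the token is refreshed or is counted as entering its new home. Here having no home counts as rank $H+1$. At most $H$ such increases occur in succession, and (e) follows. $\square$

### 2.5. Placing the servers

We now use all scales together. Add a *root* bag at scale $J+1$. It contains all tokens and is the home of each. Call a bag *heavy* if its mass is at least $1/2$.

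Let $n_j(i)$ be the number of indices $\ell$ with $s_\ell(i)\le r_j$, and put

$$
\lambda_j(i)=1+\theta+\eta\,\big(n_{j-1}(i)+n_j(i)\big).
$$

Here $\theta\in[\zeta,2\zeta]$ is chosen so that $(1+\theta+\zeta)\kappa$ has fractional part at least $\zeta$. This is possible because $\kappa\ge1$.

The multiplier $\lambda_j(i)$ is determined by the profile of $i$ at scale $j$. It is nondecreasing in $j$, and

$$
1+\zeta\le\lambda_j(i)\le1+\theta+\zeta<2,\qquad
\lambda_{j+1}(i)\ge\lambda_j(i)+\eta\ \text{ if $i$ is active at scale $j$}. \tag{6}
$$

The *quota* of a bag $A$ at scale $j\le J$ is $Q(A)=\sum_{i\in A}w\lambda_j(i)$. The root has quota $(1+\theta+\zeta)\kappa$, and we use the integer part of this number of servers. That is at most $\lfloor(1+\varepsilon)k\rfloor$. Any other servers never move.

Every heavy bag other than the root will have a *parent* at the next scale, which is the home there of one of its tokens. We claim that for every bag $P$,

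$$
\sum_{A\text{ a heavy child of }P}Q(A)\le Q(P). \tag{7}
$$

Let $j$ be the scale of these children and $U$ their union. Each set $A^+$ has diameter at most $r_{j+1}$, so $U^+\subseteq P$ by Lemma 3(b), or trivially if $P$ is the root. By Lemma 3(c) and (6), the left side of (7) is at most

$$
\sum_{i\in U}w\lambda_j(i)+\eta\,a(U^+)\ \le\ \sum_{i\in U^+}w\lambda_{j+1}(i)\ \le\ Q(P).
$$

Each server is *parked* at a bag. Parking is only bookkeeping, and physical moves are described below. Let $n(A)$ be the number of servers parked in the subtree of $A$, and let $\delta(A)=Q(A)-n(A)$ be its *deficit*. A *transfer* reparks one server from a bag to its parent, or conversely.

Initially there is one bag at each scale. These bags form a chain, and we set $n(A)=\lfloor Q(A)\rfloor$. After each step, we compute the new covers and proceed as follows:

- *Flush.* A bag keeps its parent if some token that lies in the bag both before and after the step now has that parent as its home. Every other bag loses its parent. Working upward in the old tree, transfer all servers in the subtree of each such bag to its old parent.
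- *Attach.* Pass to the new bags and quotas. Attach each heavy bag that lacks a parent, other than the root, to the most frequent home of its tokens at the next scale.
- *Return.* Working upward, while $\delta(A)<0$, transfer a server from $A$ to its parent.
- *Pull.* Working downward, while $\delta(A)\ge1+\zeta$, transfer a server to $A$ from its parent.

These operations can be carried out. When a return from $A$ is due, its children already have nonnegative deficits, and those that are not heavy hold no server. By (7), the children hold at most $Q(A)<n(A)$ servers, so a server is parked at $A$.

When a pull to $A$ is due, $A$ is heavy and its parent $P$ already has $\delta(P)<1+\zeta$. By (7), the children of $P$ hold at most $Q(P)-1-\zeta<n(P)$ servers, so a server is parked at $P$. Hence, after each step,

$$
0\le\delta(A)<1+\zeta\qquad\text{for every bag }A. \tag{8}
$$

The *lag* of a server is the mean distance from its physical position to the tokens of the bag $A$ where it is parked. Physical moves occur only at the end of a period, when all tokens are in $V$:

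- *Move.* If the lag of a server exceeds $3\operatorname{diam}A$, move it to the position of any token of $A$.

**Lemma 4.** *Give weight $r_j$ to a transfer between a bag at scale $j$ and its parent. The total weight of all transfers is $\lesssim L$.*

**Proof.** A bag $A$ at scale $j$ that loses its parent holds at most $2m(A)$ servers. Its mass is at most its mass when it was attached, plus the mass that has entered since.

By Lemma 3(a,b), at least a $1/H$ fraction of its tokens had the parent as their home when it was attached. Each of these tokens has since left $A$, or has changed its home at scale $j+1$ while in $A$. Each such change is charged by at most $H$ bags.

By Lemma 3(e), the number of servers flushed from subtrees of bags at scale $j$ is therefore $\lesssim F_j+F_{j+1}$, where $F_{J+1}=0$. Each of them makes transfers of total weight at most $2r_j$. By (3), the flushes have total weight $\lesssim L$.

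For returns and pulls, define

$$
\varphi(A)=\frac{(\delta(A)-1)_+\ +\ \mathbf 1[n(A)\ge1]\,(\zeta-\delta(A))_+}{\zeta}.
$$

A return from $A$ or a pull to $A$ decreases $\varphi(A)$ by at least 1 and changes no other deficit. A flush transfer out of $A$ increases $\varphi(A)$ by at most $1/\zeta$. A change of $Q(A)$ increases it by at most $1/\zeta$ times the size of the change.

The quotas at scale $j$ have total variation $\lesssim F_j$, by Lemma 3(e) and because $\lambda_j$ changes only at refreshes. By the choice of $\theta$, the initial value of $\varphi$ is zero at scales $j\ge1$. It is at most 1 at scale 0. Summing with weights $r_j$ and using (3) proves the lemma. $\square$

It remains to control how the motion of tokens affects the lags. Let $p(A)$ be the number of servers parked at $A$ itself.

**Lemma 5.** *After every step, each token $i$ satisfies $\sum_{A\ni i}p(A)/m(A)=O(H^3)$.*

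**Proof.** Each term is at most 2, so each scale contributes at most $2H$. Scales where $i$ is idle contribute nothing, and $i$ is active at no more than $2H$ scales. Apart from the root, the remaining scales form at most $2H+1$ runs of consecutive scales at which $i$ is a core token.

Fix a run. Let $B$ be the inner ball of $i$ at its lowest scale, and put $\mu=m(B)$. The index $\ell$ in the proof of (F2) is the same throughout the run. Hence all outer balls of $i$ in the run, and all bags of the run that contain $i$, have mass at most $1.21\mu$. If $\mu<M_2$, these bags are not heavy and hold no servers. So assume $\mu\ge M_2$.

By (F1), at each scale of the run every token of $B$ is active or lies in the core of $i$. Call the scale *bad* if this core does not lie in exactly one bag. At a bad scale, Lemma 3(d) shows that at least half of the mass of $B$ is active. Each token is active at no more than $2H$ scales, so the run has at most $4H$ bad scales. They contribute $O(H^2)$.

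The bad scales cut the run into at most $4H+1$ stretches. In a stretch, $i$ lies in a single bag $A_j$ at each scale. If $A_j$ is heavy, its parent contains it, and so equals $A_{j+1}$ whenever $j+1$ is in the stretch. Thus all servers parked at these bags lie in the subtree of the highest one, and there are at most $2.42\mu$ of them.

Each heavy $A_j$ has mass at least $\mu$. This is immediate if $\mu<1/2$, and otherwise $B\subseteq A_j$ by Lemma 3(b). So a stretch contributes at most 3, and a run contributes $O(H^2)$. $\square$

**Proof of Theorem 1.** Let $\Psi$ be the sum of the lags. Initially $\Psi\le2kD$. A physical move costs at most $4/3$ of the lag of the server and removes at least $2/3$ of it. So $Z_H$ is at most twice the sum of the initial value and the total increase of $\Psi$. There are three sources of increase.

First, tokens move. By Lemma 5, this adds $O(H^3)L$.

Second, servers are transferred. A bag at scale $j$ intersects its parent, so a transfer between them adds at most $3K^{22}r_{j+1}$. By Lemma 4, the total is $\lesssim L$.

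Third, a bag $A$ at scale $j$ that keeps its parent changes to $A'$. The two sets share a token, so their union has diameter at most $3K^{22}r_j$. The uniform distributions on them differ by at most $m(A\triangle A')/m(A)$ in total variation. At most $2m(A)$ servers are parked there, so the increase is at most $6K^{22}r_j\,m(A\triangle A')$. By Lemma 3(e) and (3), the total is $\lesssim L$.

Hence $Z_H\lesssim L+kD\lesssim Z_{\rm LP}+kD$.

Now fix $v$ and $t$, and put $\rho=\min\{c(x_t,v)/\zeta,\operatorname{diam}V\}$. Let $j\ge0$ be least with $r_j\ge2\rho$. By (1) and Lemma 3(b), the tokens in $B(v,\rho)$ lie in a bag $A$ at scale $j$ of mass at least 1. Then $Q(A)\ge1+\zeta$, so $n(A)\ge1$ by (8).

Bags that hold servers are heavy, and are therefore contained in their parents. So some server is parked at a subset of $A$. After the physical moves, it is within $5K^{22}r_j+\rho$ of $v$. If $j=0$, this distance is less than 1, so the server is at $v$. Otherwise $r_j<2K^{30}\rho$, and the distance is $\lesssim c(x_t,v)$.

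Since $K=O(\log^4(2k)/\varepsilon)$, the theorem follows. $\square$

## 3. Deterministic rounding and competitive algorithms

### 3.1. The $k$-server problem against weak adversaries

Requests arrive one at a time at points of a metric space $\mathcal M$, and a server must be moved to each. Let ${\rm OPT}_k$ be the least offline cost with $k$ servers from a given initial placement. Extra online servers may start anywhere, and $D$ is the diameter of the set of all initial positions. Let $\varepsilon$ and $C$ be as in Theorem 1.

**Theorem 2.** *Let $\mathcal M$ be any metric space. Suppose that a randomized online algorithm with $k$ servers has expected cost at most $R\cdot{\rm OPT}_k+b$ on every fixed request sequence. Then a deterministic online algorithm with $\lfloor(1+\varepsilon)k\rfloor$ servers has cost at most*

$$
CR\cdot{\rm OPT}_k+C\,(b+kD)
$$

*on every request sequence.*

**Proof.** First restrict the requests to a finite set $V\subseteq\mathcal M$ that contains the initial positions. By the triangle inequality, we may assume that the randomized algorithm moves a server only to serve the current request. Its servers then stay in $V$.

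Let $x_t$ be its expected placement after request $v_t$. This vector is determined by $v_1,\dots,v_t$. It satisfies $c(x_t,v_t)=0$, and $Z_{\rm LP}$ is at most the expected cost of the algorithm. So Theorem 1 serves every request at the stated cost. We may again postpone moves until they are needed. The resulting algorithm is then a map from finite request sequences to indices of servers.

For general $\mathcal M$, the set of all such maps is a product of finite sets, and so is compact. The cost bound for one sequence depends on finitely many coordinates, so it defines a closed set. Any finitely many sequences lie in a finite $V$, and the bound does not depend on $V$. Thus these closed sets have the finite intersection property, and some map lies in all of them. $\square$

We apply Theorem 2 to two results on randomized algorithms against oblivious request sequences. Let $k\ge2$.

- Bubeck et al. [7] prove the competitive ratio $O(\log^2k\log n)$ on $n$-point metrics. They also prove $O(\log^3k\log\Delta)$ on finite metrics in which the ratio of the largest to the smallest nonzero distance is at most $\Delta$, where $\Delta\ge2$.
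- The preprint [17] states the competitive ratio $O(\log^2(k+1))$ on every metric space, including infinite and unbounded ones.

**Corollary 3.** *Let $k\ge2$ and $0<\varepsilon\le1$. Against an adversary with $k$ servers, a deterministic online algorithm with $\lfloor(1+\varepsilon)k\rfloor$ servers achieves the following competitive ratios.*

*(a) $(2\log k/\varepsilon)^{O(1)}\min\{\log n,\log\Delta\}$ on every finite metric space.*

*(b) $(2\log k/\varepsilon)^{O(1)}$ on every metric space, given the theorem of [17].*

Part (b) is the only statement in this paper that depends on [17].

**Remark.** The loss must depend polynomially on $1/\varepsilon$. On a uniform metric, the randomized ratio is $O(\log k)$ [12]. With enough points, $k'$ deterministic servers have ratio at least $k'/(k'-k+1)$ against $k$ [19]. So any valid factor $C$ in Theorem 1 is $\Omega(\min\{k,1/\varepsilon\}/\log 2k)$. We do not know whether, for fixed $\varepsilon$, it can be made independent of $k$.

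### 3.2. Online $k$-median

In period $t$, nonnegative demands $a_t(v)$ are revealed. The algorithm moves its facilities and pays

$$
W(S_{t-1},S_t)+\sum_va_t(v)\,d(v,S_t).
$$

**Theorem 4.** *On a finite metric space, consider any randomized online algorithm with $k$ facilities. There is a deterministic online algorithm with $\lfloor(1+\varepsilon)k\rfloor$ facilities whose cost on every demand sequence is at most $C$ times the expected cost of the given algorithm, plus $CkD$.*

**Proof.** Let $T_t$ be the random placement of the given algorithm, and let $x_t=E(T_t)$. The distribution of the facility nearest to $v$ is feasible in the definition of $c(x_t,v)$. Hence $c(x_t,v)\le E(d(v,T_t))$. Also $W(x_{t-1},x_t)\le E(W(T_{t-1},T_t))$. Apply Theorem 1 and sum over periods. $\square$
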